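# Local Relevance in High-Dimensional Contextual Bandits: Effective Dimensions $2s$ and $s^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many decision problems only a few features influence the outcome in any given situation, but these features change from one situation to the next. We study Lipschitz contextual multi-armed bandits with arbitrary context sequences in which, at each point, at most $s$ context coordinates can raise the expected reward by a small individual change and at most $s$ can lower it. A single arm may thus depend on every coordinate. We prove that this local condition removes the ambient dimension from the regret exponent, and that the dimension replacing it depends on the arm set. With finitely many arms and $s\ge2$, the minimax regret is $\tilde\Theta(T^{1-1/(2+2s)})$, with logarithmic dependence on the ambient dimension. With $k\ge s^2$ relevant arm dimensions, it is $\tilde\Theta(T^{1-1/(2+k+s^2)})$. For intermediate $k$, the effective context dimension is $\min\{2s+k,s^2\}$ up to an additive $2\lceil\sqrt k\rceil$. For continuously differentiable rewards with $s$-sparse gradients, it is $s$ for every $k$. The proofs combine Huang's sensitivity theorem with a new algorithm that prevents discretization error from being amplified.

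**Index Terms:** Online learning, contextual multi-armed bandit, local relevance, minimax regret, sensitivity.

## I. Introduction

Personalized decisions are often based on many measurements, few of which matter at any one time. The response to an insulin dose may hinge on a recent meal in one physiological state and on recent exercise in another. Across all states, every measurement may eventually play a role, so none can be discarded in advance.

Turğay, Bulucu and Tekin [1] modeled relevance with a contextual multi-armed bandit (CMAB) in which each arm depends on its own unknown set of at most $s$ context dimensions, and at most $k$ arm dimensions matter. Their algorithm has regret $\tilde O(T^{1-1/(2+k+2s)})$. In that model the relevant set may change with the arm, but it must be the same for all contexts. We ask what can be learned when it may also change with the context, and when irrelevance holds only for arbitrarily small perturbations.

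Such a model contains no relevant tuple to identify, and it is not evident that it escapes the curse of dimensionality. We show that it does. For finitely many arms the effective context dimension is exactly $2s$. The doubling that enters [1] through a pairwise comparison of tuples is therefore unavoidable once relevance is local. For rich arm sets the effective context dimension rises to exactly $s^2$. Context and arm dimensions do not simply add, as they do in classical Lipschitz bandits.

The upper bounds rest on two structural facts. A locally sparse function is determined by its values at points with at most $2s$ nonzero coordinates, and the indicators of its level sets contain no interactions of order above $s^2$. The second fact yields an approximate linear model that remains valid after any transformation of the reward values. Our algorithm, *CMAB with Level Screening* (CMAB-LS), uses this freedom to remove the approximation error by rounding. The lower bounds all come from one family of min–max formulas.

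Section II reviews earlier work and Section III defines the model. Section IV presents CMAB-LS, and Section V states and proves the results. Section VI gives examples and Section VII lists open questions. Two auxiliary arguments are in the appendices.

## II. Related Work

The relevant literature comes from contextual bandits and from the theory of local sensitivity. Table I compares the closest regret bounds.

**Table I.** Regret bounds of the form $\tilde O(T^{1-1/(2+n)})$.

| Work | Relevant context dimensions | $n$ |
|---|---|---|
| [3], [4] | All | $d_x+d_a$ |
| [5] | One set; i.i.d. contexts | $s+d_a$ |
| [1] | One set per arm | $2s+k$ |
| This paper, finite arm set | Vary with context and arm | $2s$ (tight) |
| This paper, $k\ge s^2$ | Vary with context and arm | $s^2+k$ (tight) |
| This paper, $C^1$ rewards | Vary with context and arm | $s+k$ (tight) |

### A. Related Work in CMAB

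Lipschitz CMABs without sparsity are studied in [3], [4]. Arm-dependent relevance appears in [2] and [1]. Li, Chen and Hong [5] select a single global set of variables under lower bounds on the partial derivatives. Their "local relevance" condition concerns where members of this fixed set can be detected. Flynn, Olkhovskaya and Rognon-Vael [6] treat sparse combinations of known features. These sparsity assumptions do not cover our model.

For a $D$-dimensional linear model with approximation error $\epsilon$, general regret bounds contain a term $\epsilon\sqrt D\,T$ [7], [8]. Regression-based methods pay $\epsilon\sqrt K\,T$ with $K$ arms [10]. Either term would spoil our exponents, and Theorem 3 avoids both.

CMAB-LS borrows inverse gap weighting from [8]–[10] and exponential weighting from online prediction [11]. Abstaining outside the span of earlier data is familiar from KWIK learning [12]. The accounting for our subsampled spans resembles the sampling lemma of [13].

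### B. Related Work in Local Sensitivity

The *sensitivity* of a Boolean function is the maximum, over inputs, of the number of single-bit flips that change its value. Its *degree* is that of its real multilinear representation. We use two published theorems.

- **Huang [14]:** sensitivity at most $s$ implies degree at most $s^2$.
- **Nisan and Szegedy [15]:** degree at most $\ell$ implies sensitivity at most $2\ell^2$.

The AND of ORs is the standard extremal example for the first theorem, and it is one ingredient of our lower bound. Gopalan et al. [16] proved that a Boolean function of sensitivity $s$ is determined by its values on a Hamming ball of radius $2s$. Lemma 1 is a continuous counterpart. The certificate argument in Appendix A follows Nisan [17]. The two-variable case of Lemma 3 concerns the equation $u_xu_y=0$, studied in [18].

## III. Problem Formulation

There are $T\ge2$ rounds. In round $t$ the learner sees a context $x(t)\in[0,1]^{d_x}$, taken from an arbitrary fixed sequence, and selects an arm $a(t)\in\mathcal A$. The set $\mathcal A$ is either $[0,1]^{d_a}$ or a finite set with at least two elements. The reward is
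$$r(t)=\mu_{a(t)}(x(t))+\kappa(t),\qquad \mu_a(x)\in[0,1].$$
Given the past, the learner's randomization so far and $a(t)$, the noise satisfies $\mathbb E e^{\lambda\kappa(t)}\le e^{\lambda^2/2}$ for all real $\lambda$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{a}\mu_a(x(t))-\mu_{a(t)}(x(t))\Big).$$

**Assumption 1.** For a known integer $L\ge1$, the function $\mu_a(x)$ is $L$-Lipschitz in $x$ with respect to the supremum norm. If $\mathcal A=[0,1]^{d_a}$, it is also $L$-Lipschitz in $a$.

Let $f$ be continuous on a cube. Coordinate $i$ *raises* $f$ at $z$ within range $\varrho$ if changing $z_i$ alone by at most $\varrho$ can increase $f$. *Lowering* is defined in the same way.

**Definition 1.** We write $f\in\mathcal S_s$ if there is a range $\varrho>0$ such that, at every point, at most $s$ coordinates raise $f$ and at most $s$ lower it. We write $f\in\mathcal P_s$ if, at every point, all but at most $s$ partial derivatives exist and equal zero. Derivatives are one-sided on the boundary.

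**Assumption 2 (local relevance).** For every arm $a$, we have $\mu_a\in\mathcal S_s$. If $\mathcal A=[0,1]^{d_a}$, then for every $x$ the function $a\mapsto\mu_a(x)$ belongs to $\mathcal S_k\cup\mathcal P_k$, where $1\le k\le d_a$. If $\mathcal A$ is finite, we set $k=0$.

The learner knows $s$ and $k$. It does not know the ranges, which may be arbitrarily small and may depend on the arm and on $T$.

The model of [1] satisfies Assumption 2. So does $\sum_{i\ge2}\varphi_i(x_1)g_i(x_i)$, with $s=2$, whenever the $\varphi_i$ have disjoint supports. This function can depend on all $d_x$ coordinates.

Let $R^*(T)$ be the minimax expected regret over the class under discussion. We say that the *effective context dimension* is $e$ if $R^*(T)=\tilde\Theta(T^{1-1/(2+k+e)})$.

## IV. The Learning Algorithm

CMAB-LS is designed for rewards with the following property. A *box* $B$ with $n$ directions is obtained by letting $n$ coordinates range over intervals and fixing the rest. Index its vertices $z^v$ by $v\in\{0,1\}^n$, with $0$ denoting the lower endpoint, and put
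$$\Delta_Bf=\sum_v(-1)^{|v|}f(z^v).$$
Cutting a box in two along one of its directions splits $\Delta_Bf$ into the sum for the two pieces. We call this *additivity*.

**Definition 2.** A function $f$ has *level order* at most $\ell$ if $\Delta_B(\psi\circ f)=0$ for every box with $\ell+1$ directions and every $\psi:\mathbb R\to\mathbb R$.

Equivalently, $f$ takes the same multiset of values on the even and the odd vertices of each such box. The identity then also holds for boxes with more directions.

**Discretization.** The inputs are $\ell$ and an integer $q$ with $2\le q\le T$. Put $\epsilon=1/q$ and $m=Lq$. Let $[x]$ be the point of $\{0,1/m,\dots,1\}^{d_x}$ nearest to $x$. Let $\mathcal G_n$ be the set of grid points with at most $n$ nonzero coordinates, so that $|\mathcal G_n|\le(1+d_xm)^n$.

If $k=0$, put $\mathcal Y=\mathcal A$. Otherwise let $\mathcal Y$ consist of the points of $\{0,1/m,\dots,1\}^{d_a}$ with at most $k$ nonzero coordinates. Write $K=|\mathcal Y|$.

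Let $V$ be the vector space of functions $(x,y)\mapsto v_y([x])$, $y\in\mathcal Y$, such that $\Delta_Bv_y=0$ for all grid boxes with $\ell+1$ directions. If $v_y$ vanishes on $\mathcal G_\ell$, it vanishes everywhere. This follows by induction on the number of nonzero coordinates, using a box that joins $\ell+1$ of them to zero. Hence an element of $V$ is determined by at most
$$D:=K(1+d_xm)^\ell$$
of its values, and $\dim V\le D$. For a pair $z=(x,y)$, let $\phi(z)$ be the linear functional on $V$ given by evaluation at $z$.

**Aggregators.** An *aggregator* has a finite set of experts, each predicting numbers in $[0,1]$, and a prior $\pi$ on them. It outputs their mean prediction under weights proportional to $\pi(E)e^{-S_E/51}$. Here $S_E$ is the total squared error of expert $E$ on the observations given to that aggregator so far.

The *base estimate* $\hat\mu_t(z)$ is the output of an aggregator whose prior is uniform on the elements of $V$ with values in $\{0,\epsilon,\dots,1\}$. There are at most $(q+1)^D$ of these.

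**Screens.** Put $J=\lceil\log_2T\rceil$ and $\Lambda=\log(T(3q+1))$. The *scales* are the numbers $h\in\{4\epsilon,8\epsilon,16\epsilon,\dots\}$ with $(2J+2)h\le1$. There are at most $J$ scales.

At scale $h$, the *center* $c_t(z)$ is the multiple of $h$ nearest to $\hat\mu_t(z)$. The *color* of a multiple $c$ of $h$ is $c/h$ modulo $13J$.

Each scale has screens $j=1,\dots,J$. Screen $j$ has radius $\rho=2jh$. It keeps one initially empty list of past pairs for each color, and two aggregators indexed by $+$ and $-$.

An expert of these aggregators is a partial map $E$ from $\{1,\dots,T\}$ to $\epsilon\mathbb Z\cap[-1,2]$. Under the prior, each round belongs to the domain independently with probability $1/T$ and receives a uniform value. Thus
$$\log(1/\pi(E))\le2+|E|\Lambda,\tag{1}$$
where $|E|$ is the size of the domain.

Expert $E$ labels a pair $z_\tau$ stored in round $\tau$ with $E(\tau)$ if this is defined, and with $c_\tau(z_\tau)$ otherwise. Suppose that $z$ has center $c$ and that $\phi(z)=\sum_\tau\alpha_\tau\phi(z_\tau)$, where the sum runs over the list with the color of $c$. Then $E$ predicts
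$$\operatorname{clip}\Big(\pm\Big(\sum_\tau\alpha_\tau\,\mathrm{label}_\tau-c\Big)-\rho\Big),\tag{2}$$
where $\operatorname{clip}$ is projection onto $[0,1]$. The lists will be linearly independent, so the coefficients are unique. Denote the outputs of the two aggregators by $b^\pm$.

A screen *rejects* $z$ if $\phi(z)$ is outside the span of the appropriate list, or if $\max(b^+,b^-)>h$. A pair visits the screens of a scale in order until it is rejected. It *passes* the scale if no screen rejects it.

**Algorithm 1: CMAB-LS.** In round $t$:

1. For each $y\in\mathcal Y$, put $z=(x(t),y)$. Let $u_t(z)=(2J+2)h$ for the smallest scale $h$ that $z$ passes, or $u_t(z)=1$ if there is none. Set $I(y)=\hat\mu_t(z)+u_t(z)$.
2. With $\gamma=\sqrt{KT}$, draw $a(t)$ from
$$P(y)=\frac1{\lambda+\gamma(\max I-I(y))},$$
where $\lambda\in[1,K]$ makes the probabilities sum to one.
3. Put $z_t=(x(t),a(t))$ and give $r(t)$ to the base aggregator.
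4. Update every screen visited by $z_t$, at every scale $h$. If $\phi(z_t)$ was outside the span, append $z_t$ to the list with probability $\theta=h^2/(612\Lambda)$, using a fresh coin. Otherwise give $\pm(r(t)-c_t(z_t))-\rho$ to aggregator $\pm$.

## V. Regret Analysis

We state the results and explain the argument before giving the proofs.

### A. The Main Result

**Theorem 1.** *Let $s\ge2$ and $d_x\ge s^2$, and define*
$$\overline e=\min\{2s+k,\ s^2\},\qquad \underline e=\max_{j\in\{0,\dots,s\}}\big(2s-2j+\min\{j^2,k\}\big).$$
*Under Assumptions 1 and 2, for all $T$ large enough in terms of $s$ and $k$,*
$$\tfrac1{64}\,T^{1-1/(2+k+\underline e)}\ \le\ R^*(T)\ \le\ C\,T^{1-1/(2+k+\overline e)}\log^3T.$$
*For fixed $s,k,L$, the constant $C$ is polynomial in $d_x$ and in $d_a$ or $|\mathcal A|$. Moreover:*

*(a) If $\mathcal A$ is finite, the effective context dimension is $2s$, and*
$$R^*(T)\le C_{s,L}\,|\mathcal A|\,T^{1-1/(2+2s)}\log(d_xT).$$

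*(b) If $k\ge s^2$ or $s=2$, the effective context dimension is $s^2$.*

*(c) For every $k$, we have $\underline e\ge\overline e-2\lceil\sqrt k\rceil$ and $\underline e\ge(1-2/\sqrt s)\,\overline e$.*

The next theorem treats the derivative form of local relevance.

**Theorem 2.** *Replace $\mu_a\in\mathcal S_s$ in Assumption 2 by $\mu_a\in\mathcal P_s$.*

*(a) If $\mathcal A$ is finite and $2\le s\le d_x/2$, the effective context dimension is $2s$.*

*(b) If each $\mu_a$ is also required to be continuously differentiable, the effective context dimension is $s$, for all $1\le s\le d_x$ and $k\ge0$.*

Both theorems use the following guarantee.

**Theorem 3.** *Suppose that Assumption 1 and the arm condition of Assumption 2 hold, and that every $\mu_a$ has level order at most $\ell$. Then CMAB-LS satisfies, with an absolute implied constant,*
$$\mathbb E\,\mathrm{Reg}(T)=O\big((\sqrt{DT}+\epsilon T)\log^3T\big).$$

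**Remark 1.** A function of $s$ fixed coordinates has level order at most $s$. Hence, for fixed ambient dimensions, Theorem 3 also gives expected regret $\tilde O(T^{1-1/(2+k+s)})$ in the model of [1].

Lemmas 1–3 turn local relevance into global structure. Lemmas 4 and 5 analyze the screens. Their main idea is to round all reward values near the current center to the center itself. The rounded reward still lies in $V$, and its value is known exactly at every stored pair where the center was accurate. An expert therefore needs to describe only the stored mistakes. Subsampling makes this description so short that each screen halves the remaining error. Lemmas 6 and 7 give the lower bounds.

### B. Structure of Locally Relevant Rewards

**Lemma 1.** *Let $f,g\in\mathcal S_s\cup\mathcal P_s$. Then $f-g$ attains its maximum at a point with at most $2s$ nonzero coordinates, and $f$ attains its maximum at a point with at most $s$.*

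*Proof.* For $\delta>0$, let $z$ maximize $f(z)-g(z)-\delta\sum_iz_i$. For all but at most $s$ coordinates, a change of size $\eta$ in that coordinate decreases $f$ by at most $o(\eta)$. For all but at most $s$ coordinates, it increases $g$ by at most $o(\eta)$.

If a coordinate outside both exceptional sets were positive, decreasing it slightly would improve the objective. So $z$ has at most $2s$ nonzero coordinates. The set of such points is compact, and letting $\delta\to0$ proves the first claim. For the second, take $g=0$, whose exceptional set is empty. ∎

**Lemma 2.** *Every $f\in\mathcal S_s$ has level order at most $s^2$.*

*Proof.* Take a threshold $\vartheta$ and a box with $s^2+1$ directions whose sides are at most $\varrho$. Consider the Boolean function $v\mapsto\mathbf 1\{f(z^v)\ge\vartheta\}$. A sensitive coordinate lowers $f$ at a vertex with value $1$, and raises $f$ at a vertex with value $0$. So the sensitivity is at most $s$.

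By Huang's theorem the top coefficient vanishes, that is, $\Delta_B\mathbf 1\{f\ge\vartheta\}=0$. Additivity removes the restriction on the sides. On the finitely many vertex values of a box, every $\psi$ is a linear combination of threshold indicators. ∎

**Lemma 3.** *A continuously differentiable function on a box with at most $s$ nonzero partial derivatives at each point has level order at most $s$.*

*Proof.* We use induction on $s$. For $s=0$ the function is constant.

For $s\ge1$, restrict $f$ to a box $B=[u_0,u_1]\times W$ with $s+1$ directions. By interpolation we may take $\psi$ to be a polynomial, and then $\psi\circ f$ satisfies the same hypothesis as $f$. So it suffices to show that $\Delta_Bf=0$. By integration in the first variable, it suffices to show that $\Delta_Wg=0$ for $g=\partial_1f(u,\cdot)$ and each fixed $u$.

Fix $\delta>0$ and put $g_\delta=\operatorname{sign}(g)(|g|-\delta)_+$. We claim that each $w_0\in W$ has a neighborhood in which $\Delta_{W'}g_\delta=0$ for every box $W'$ with $s$ directions. If $g(w_0)=0$, then $g_\delta$ vanishes near $w_0$ and the claim holds.

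Otherwise $\partial_1f\ne0$ on a product neighborhood of $(u,w_0)$. There, each $f(u',\cdot)$ has at most $s-1$ nonzero partial derivatives. By induction, some bijection from the even to the odd vertices of $W'$ preserves the values of $f(u',\cdot)$. There are finitely many bijections, so one of them works along a sequence $u'\to u$ with $u'\ne u$. By continuity it preserves $f(u,\cdot)$. It therefore preserves the difference quotients, and hence $g$. This proves the claim.

By compactness, a sufficiently fine subdivision of $W$ consists of such boxes. Additivity gives $\Delta_Wg_\delta=0$. Now let $\delta\to0$. ∎

### C. Proof of Theorem 3

Let $F(x,y)$ be $\mu_y([x])$ rounded to the nearest multiple of $\epsilon$. Then
$$|F(x,y)-\mu_y(x)|\le\epsilon,\qquad \psi\circ F\in V\ \text{ for every }\psi.\tag{3}$$
We write $\mu_t,\hat\mu_t,c_t,u_t$ for values at the played pair $z_t$. For real $\nu$, put $\nu_+=\max(\nu,0)$ and $\nu_-=\max(-\nu,0)$.

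Appendix B proves the following inequality. Suppose that an aggregator outputs $b_t$ and then observes $\nu_t\pm\kappa(t)$, where $\nu_t\in[-2,1]$. Suppose that $\nu_t$, and whether round $t$ is used, are determined before $\kappa(t)$. Let $E^*$ be an expert, possibly chosen in hindsight, whose prediction $e_t$ is also determined before $\kappa(t)$. Then, summing over the rounds used,
$$\mathbb E\sum_t\big[(b_t-\nu_t)^2-(e_t-\nu_t)^2\big]\le51\,\mathbb E\log(1/\pi(E^*)).\tag{4}$$
Applying this to the base aggregator and the expert $F$ gives
$$\mathbb E\sum_t(\hat\mu_t-\mu_t)^2\le H:=51D\log(q+1)+T\epsilon^2.\tag{5}$$

Fix a scale $h$. For $1\le j\le J+1$, define
$$o_{j,t}=\big(|\mu_t-c_t|-(2j-1)h\big)_+,\qquad X_j=\mathbb E\sum_{t:\ z_t\text{ visits screen }j}o_{j,t}^2,$$
where visiting screen $J+1$ means passing the scale. Since $o_{1,t}\le|\mu_t-\hat\mu_t|$, we have $X_1\le\min\{H,T\}$.

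Call round $t$ *active* for screen $j$ if $z_t$ visits that screen and $\phi(z_t)$ lies in the span. The means of the two observations are then
$$\nu_t^\pm=\pm(\mu_t-c_t)-\rho\in[-2,1].$$

**Lemma 4.** *For each screen $j$,*
$$Y_j:=\mathbb E\sum_{t\text{ active}}\ \sum_\pm\big(b_t^\pm-(\nu_t^\pm)_+\big)^2\le X_j/2+204.$$

*Proof.* For each color, define $\psi(v)$ to be the multiple of $h$ of that color within distance $\rho$ of $v$ if one exists, and $v$ otherwise. Such a multiple is unique because $2\rho<13Jh$. In each round we use the $\psi$ of that round's color.

Let $E^*$ assign $\psi(F(z_\tau))$ to exactly those stored rounds in which this value differs from $c_\tau$. In such a round $|F(z_\tau)-c_\tau|>\rho$, so $o_{j,\tau}\ge h-\epsilon\ge3h/4$. Storage requires a fresh coin of probability $\theta$. Therefore
$$\mathbb E|E^*|\le2\theta X_j/h^2.\tag{6}$$

All pairs in a list have the same color, and $\psi\circ F\in V$. Hence the linear combination of labels in (2) equals $\psi(F(z_t))$ exactly. So $E^*$ predicts
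$$e_t^\pm=\operatorname{clip}\big(\pm(\psi(F(z_t))-c_t)-\rho\big),$$
which is determined before $\kappa(t)$. We claim that in every active round
$$\sum_\pm\big[(e_t^\pm-\nu_t^\pm)^2-(\nu_t^\pm)_-^2\big]\le o_{j,t}^2/9.\tag{7}$$
We drop the index $t$ and use the elementary inequality
$$(\operatorname{clip}(\nu+\xi)-\nu)^2-\nu_-^2\le\xi^2\qquad(\nu\le1).$$

*Case 1: $\psi(F)\in\{c,F\}$.* Then $e^\pm=\operatorname{clip}(\nu^\pm\pm(F-\mu))$. A sign with $\nu^\pm\le-\epsilon$ contributes zero to (7). Since $\nu^++\nu^-=-2\rho$, at most one sign has $\nu^\pm>-\epsilon$. That sign contributes at most $\epsilon^2$, and it forces $o_j\ge h-\epsilon\ge3\epsilon$.

*Case 2: $\psi(F)=c'$ is another multiple of $h$ with the color of $c$.* Then $|c'-c|\ge13Jh$ and $|c'-\mu|\le\rho+\epsilon\le3Jh$. Thus
$$o_j\ge13Jh-2\rho-\epsilon+h\ge9Jh.$$
The sign of $c'-c$ contributes at most $(3Jh)^2$, and the other sign contributes zero. This proves (7).

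For $b\ge0$ we have $(b-\nu)^2\ge(b-\nu_+)^2+\nu_-^2$. Apply (4) to both aggregators and use (1), (6) and (7). This gives
$$Y_j\le\frac{X_j}9+102\Big(2+\frac{2\theta\Lambda X_j}{h^2}\Big)=\frac{4X_j}9+204.\qquad∎$$

**Lemma 5.** *Put $\bar o_t=(|\mu_t-\hat\mu_t|-u_t)_+$. Then*
$$\mathbb E\sum_t\bar o_t^2\le409J,\qquad \mathbb E\sum_tu_t^2=O\big((D+T\epsilon^2)\log^6T\big).$$

*Proof.* If screen $j$ is visited and does not reject $z_t$, then $b_t^\pm\le h$. Hence
$$o_{j+1,t}=\max_\pm(\nu_t^\pm-h)_+\le\max_\pm|(\nu_t^\pm)_+-b_t^\pm|.$$
So $X_{j+1}\le Y_j\le X_j/2+204$. It follows that $X_j\le H+408$ for all $j$, and that $X_{J+1}\le2^{-J}T+408\le409$.

At the scale that defines $u_t$ we have $\bar o_t\le o_{J+1,t}$. If no scale is passed, then $\bar o_t=0$. Summing over scales proves the first bound.

We next count rejections of played pairs at one screen. Its $13J$ lists hold at most $D$ pairs each, and each rejection by the span test adds a pair with probability $\theta$. The expected number of such rejections is therefore at most $13JD/\theta$.

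In any other rejection, one of the signs satisfies
$$h^2\le(b_t^\pm)^2\le2\big(b_t^\pm-(\nu_t^\pm)_+\big)^2+2o_{j,t}^2.$$
The expected number of these rejections is at most $(2Y_j+2X_j)/h^2\le(3H+1632)/h^2$.

Summing over the $J$ screens, the expected number $N_h$ of played pairs rejected at scale $h$ satisfies
$$h^2N_h=O(D\log^3T+T\epsilon^2\log T).$$

Finally, either $u_t\le(2J+2)4\epsilon$, or $u_t\le(2J+2)2h$ for some scale $h$ that rejected $z_t$. Therefore
$$\mathbb E\sum_tu_t^2\le(2J+2)^2\Big(16T\epsilon^2+4\sum_hh^2N_h\Big),$$
which gives the second bound. ∎

To finish the proof of Theorem 3, fix a round. Write $\mu(y)$, $u(y)$ and $\bar o(y)$ for the corresponding quantities at $(x(t),y)$, and let $y^*$ maximize $\mu$ over $\mathcal Y$. Then
$$\mu-I\le\bar o,\qquad I-\mu\le2u+\bar o,\qquad \max I-I(y)=\frac{1/P(y)-\lambda}{\gamma}.$$
The last identity gives $\max I-\mathbb E_PI=(K-\lambda)/\gamma$. Together with the AM–GM inequality, it also gives
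$$\mu(y^*)-\max I\le\bar o(y^*)-\frac1{\gamma P(y^*)}+\frac\lambda\gamma\le\frac\gamma4P(y^*)\bar o(y^*)^2+\frac\lambda\gamma.$$
Adding these bounds yields
$$\mu(y^*)-\mathbb E_P\mu\le\frac K\gamma+\mathbb E_P\Big[\frac\gamma4\bar o^2+2u+\bar o\Big].$$

Sum over rounds and apply Lemma 5, the Cauchy–Schwarz inequality and $K\le D$. This proves the stated bound against the best arms in $\mathcal Y$. By Lemma 1 and Assumption 1, restricting the arms to $\mathcal Y$ costs at most $\epsilon/2$ per round. ∎

### D. Lower Bound Constructions

Fix $s\ge2$, $0\le j\le s$ and an integer $M\ge2$. Put
$$p=s-j,\qquad\delta=\frac1{4M},\qquad Z=\Big\{\frac{2i-1}{2M}:1\le i\le M\Big\}.$$
For a point of the lattice $Z^{2p}\times Z^{j^2}$, call the first component its *address* and the second its *payload*.

**Lemma 6.** *Let $G$ be a subset of this lattice with at most one point per address. There is a $1$-Lipschitz function $f_G:[0,1]^{2p+j^2}\to[0,\delta]$ that equals $\delta$ on $G$ and $0$ on the rest of the lattice. Moreover, $\min\{\beta,f_G\}\in\mathcal S_s\cap\mathcal P_s$ for every constant $\beta$.*

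*Proof.* We write $\wedge$ and $\vee$ for minimum and maximum.

*Step 1: two formulas.* In the variables $X_i,Y_i$ for $i\le p$ and $W_{bl}$ for $b,l\le j$, define
$$\Phi_0=\bigvee_{i\le p}\Big(Y_i\wedge\bigwedge_{l\ne i}X_l\Big),\qquad \Phi_1=\Phi_0\vee\Big(\bigwedge_{i\le p}X_i\wedge\bigwedge_{b\le j}\bigvee_{l\le j}W_{bl}\Big).$$
On every Boolean input, at most $s$ of the input bits force the value of either formula:

- The value $1$ is forced by $p$ or $p+j$ ones.
- If two of the $X_i$ vanish, these two force the value $0$.
- If the value is $0$ and only $X_i$ vanishes, then $X_i=Y_i=0$ forces it.
- If the value is $0$ and no $X_i$ vanishes, it is forced by the $p$ zeros $Y_i$, together with a zero row of $W$ in the case of $\Phi_1$.

Hence both formulas have sensitivity at most $s$.

*Step 2: real inputs.* Substitute for each variable a continuous function of its own coordinate. Let $\xi$ be the resulting input at some point, and let $\vartheta=\Phi(\xi)$, where $\Phi$ is either formula.

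Thresholding commutes with $\wedge$ and $\vee$. So a coordinate that lowers $\Phi$ is sensitive at the Boolean input $\mathbf 1\{\xi\ge\vartheta\}$, and one that raises $\Phi$ is sensitive at $\mathbf 1\{\xi>\vartheta\}$. There are at most $s$ of each kind.

For the derivative condition, note that small changes have no effect in coordinates with $\xi_i\ne\vartheta$. Suppose that two distinct coordinates satisfy $\xi_i=\xi_{i'}=\vartheta$, where $i$ raises $\Phi$ and $i'$ lowers it. Then
$$\Phi(\mathbf 1\{\xi>\vartheta\}+e_i)=1,\qquad\Phi(\mathbf 1\{\xi\ge\vartheta\}-e_{i'})=0,$$
where $e_i$ is the $i$th unit vector. This contradicts monotonicity. So the coordinates that have an effect under arbitrarily small changes either all raise $\Phi$ or all lower it. At most $s$ partial derivatives can thus fail to vanish.

Both conclusions survive composition with a continuous nondecreasing function.

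*Step 3: patching.* Write a point as $(u,v,w)$, with $u,v\in[0,1]^p$ and $w=(w^1,\dots,w^j)\in([0,1]^j)^j$. Set
$$X_i=\delta-\operatorname{dist}(u_i,Z),\qquad Y_i=\operatorname{dist}(v_i,Z).$$
For a payload $\omega=(\omega^1,\dots,\omega^j)$, define
$$g_\omega=\delta\wedge\bigwedge_{b\le j}\operatorname{dist}_\infty\big(w^b,Z^j\setminus\{\omega^b\}\big),$$
$$f_0=\delta\wedge(0\vee\Phi_0),\qquad f_\omega=f_0\vee\Big(g_\omega\wedge\bigwedge_{i\le p}X_i\Big).$$
Empty maxima and minima are omitted.

If $f_\omega\ne f_0$ at a point, then every $X_i$ is positive and every $Y_i$ is smaller than $\bigwedge_lX_l\le\delta$. So $(u,v)$ lies in the open cube of radius $\delta$ around an address. These cubes are at distance at least $2\delta$ from each other.

Let $f_G=f_\omega$ over the cube of address $\zeta$ whenever $(\zeta,\omega)\in G$, and let $f_G=f_0$ elsewhere. On the lattice we have $X_i=\delta$, $Y_i=0$ and $g_\omega=\delta\mathbf 1\{w=\omega\}$. This gives the required values.

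A supremum-norm ball of radius $\delta/2$ meets at most one address cube. On such a ball, $f_G$ therefore equals $f_0$ or a single $f_\omega$. For the same reason, each distance in $g_\omega$ can be replaced on the ball by $\bigvee_l|w^b_l-\zeta^b_l|$ for a fixed $\zeta^b\in Z^j$.

Thus, on the ball, $f_G$ is $\Phi_0$ or $\Phi_1$ evaluated at $1$-Lipschitz functions of separate coordinates and truncated to $[0,\delta]$. It follows that $f_G$ is $1$-Lipschitz. Step 2, with $\varrho=\delta/2$, proves the last claim. ∎

The next lemma is the usual change-of-measure argument [19].

**Lemma 7.** *Let $\beta_1,\dots,\beta_K:\mathcal A\to[0,\delta]$ have disjoint supports and maximum $\delta$. Let $x_1,\dots,x_N$ be distinct contexts, with $N\le T$. Consider instances indexed by a random $\sigma\in\{1,\dots,K\}^N$ such that $\mu_a(x_i)=\beta_{\sigma_i}(a)$.*

*Suppose that each $\sigma_i$, given the other entries, is uniform on a set of at least $\max\{2,K/2\}$ values. If $T\delta^2\le NK/8$, then with standard Gaussian noise and a suitable fixed context sequence, every learner has expected regret at least $\delta T/8$.*

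*Proof.* Present each context for $n=\lfloor T/N\rfloor$ consecutive rounds, and fill the remaining rounds arbitrarily.

Fix $i$ and the other entries of $\sigma$, and let $K'$ be the number of possible values of $\sigma_i$. Let $P_l$ be the law of the history through block $i$ when $\sigma_i=l$. Let $P_0$ be the law when that block returns pure noise. Let $n_l$ count the pulls in the support of $\beta_l$ during the block.

We have $\mathrm{KL}(P_0,P_l)\le\delta^2\mathbb E_0n_l/2$. By the Pinsker and Jensen inequalities,
$$\frac1{K'}\sum_l\mathbb E_ln_l\le\frac n{K'}+\frac{n\delta}2\sqrt{\frac n{K'}}\le\frac{3n}4.$$
So each block contributes expected regret at least $\delta n/4$. The claim follows from $nN\ge T/2$. ∎

### E. Proofs of Theorems 1 and 2

*Upper bounds.* For $k\ge1$ we have $|\mathcal Y|\le(1+d_aLq)^k$. Theorem 3 with $q=\lceil T^{1/(2+k+\ell)}\rceil$ therefore gives regret $O(T^{1-1/(2+k+\ell)}\log^3T)$. Lemma 2 allows $\ell=s^2$ in Theorem 1, and Lemma 3 allows $\ell=s$ in Theorem 2(b).

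Appendix A gives a second algorithm with regret
$$O\big(\epsilon T+|\mathcal Y|\,q^s\sqrt T\log(d_xT)\big).\tag{8}$$
For $\mathcal S_s$ the implied constant depends only on $s$ and $L$. For $\mathcal P_s$ it is also polynomial in $d_x$. Taking $q=\lceil T^{1/(2+2s+2k)}\rceil$ gives the bound with $2s+k$ in Theorem 1, as well as the upper bounds in Theorems 1(a) and 2(a).

*Lower bounds in Theorems 1 and 2(a).* Fix $j$ and put
$$e=2s-2j+\min\{j^2,k\},\qquad M=\lceil T^{1/(2+k+e)}\rceil.$$
Lemma 6 uses $2(s-j)+j^2\le s^2$ context coordinates, and only $2s$ when $j=0$.

If $k\ge1$, enumerate $Z^k$ as $\zeta_1,\dots,\zeta_K$, with $K=M^k$, and put
$$\beta_l(a)=\big(\delta-\|(a_1,\dots,a_k)-\zeta_l\|_\infty\big)_+.$$
If $k=0$, put $K=|\mathcal A|$ and $\beta_l(a)=\delta\mathbf 1\{a=l\}$.

For each address, select $\lceil M^{\min\{j^2,k\}}/2\rceil$ payloads. This gives $N$ contexts, with $M^e/2\le N\le M^e$, so $N\le T$ for large $T$. Independently for each address, let $\sigma$ be a uniformly random injection from its contexts to $\{1,\dots,K\}$. An address has at most $\lceil K/2\rceil$ contexts, so the condition on $\sigma$ in Lemma 7 holds.

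Each set $G_l=\{x_i:\sigma_i=l\}$ has at most one point per address. Define
$$\mu_a(x)=\max_l\min\{\beta_l(a),f_{G_l}(x)\}.$$
For fixed $a$, at most one $\beta_l(a)$ is nonzero, so Lemma 6 gives $\mu_a\in\mathcal S_s\cap\mathcal P_s$. The function $\mu$ is $1$-Lipschitz, and for $k\ge1$ it depends on only $k$ arm coordinates. Also $\mu_a(x_i)=\beta_{\sigma_i}(a)$ and
$$T\delta^2\le M^{k+e}/16\le NK/8.$$
Lemma 7 now gives regret at least $T/(32M)\ge T^{1-1/(2+k+e)}/64$.

*Lower bound in Theorem 2(b).* Use the contexts $Z^s$, with $M=\lceil T^{1/(2+k+s)}\rceil$ and independent uniform $\sigma_i$. At each $(x_i,\zeta_{\sigma_i})$, place a smooth product bump of radius $1/(4M)$ in the first $s$ context and $k$ arm coordinates. For $k=0$, use the indicator of arm $\sigma_i$ as the arm factor. Give the bumps height $c/M$, where $c\le1/4$ is small enough in terms of $s+k$ to make them $1$-Lipschitz. Lemma 7 applies with $\delta=c/M$.

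*Comparison of exponents.* The choice $j=0$ gives $\underline e\ge2s$, and $j=s$ gives $\underline e\ge\min\{s^2,k\}$. These prove Theorem 1(a) and (b). For $k<s^2$, the choice $j=\lceil\sqrt k\rceil$ gives $\underline e\ge2s+k-2\lceil\sqrt k\rceil$. Part (c) follows because
$$\frac{2\lceil\sqrt k\rceil}{2s+k}\le\frac1{\sqrt{2s}}+\frac1s\le\frac2{\sqrt s}.\qquad∎$$

**Remark 2.** Sparsity at almost every point is not enough. Use all the contexts in $Z^{d_x}$ and the rewards
$$\mu_a(x)=\max_i\min\{\beta_{\sigma_i}(a),(\delta-\|x-x_i\|_\infty)_+\}.$$
Outside finitely many hyperplanes, $\mu_a$ has at most one nonzero partial derivative. Yet Lemma 7, with independent uniform $\sigma_i$, gives regret $\Omega(T^{1-1/(2+k+d_x)})$.

## VI. Illustrative Results

The smallest case of Lemma 6, with $s=2$ and $j=0$, shows where the doubling comes from. The formulas
$$(Y_1\wedge X_2)\vee(Y_2\wedge X_1)\qquad\text{and}\qquad(Y_1\wedge X_2)\vee(Y_2\wedge X_1)\vee(X_1\wedge X_2)$$
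both have sensitivity two, and they differ on just one of the sixteen Boolean inputs. One can therefore choose between them independently in each cell of a four-dimensional grid.

Table II evaluates the theorems for $s=10$.

**Table II.** Effective context dimension for $s=10$.

| Relevant arm dimensions $k$ | 0 | 25 | 64 | $\ge100$ |
|---|---|---|---|---|
| Lipschitz rewards (Theorem 1) | 20 | 35 to 45 | 68 to 84 | 100 |
| $C^1$ rewards (Theorem 2) | 10 | 10 | 10 | 10 |

## VII. Conclusion

Local relevance alone makes the regret exponent independent of the ambient dimension. The effective context dimension is $2s$ for finite arm sets and $s^2$ for rich ones. It falls to $s$ for continuously differentiable rewards with sparse gradients.

Three questions remain open. For $s\ge3$ and $0<k<s^2$, our bounds leave the gap quantified in Theorem 1(c). The $s^2$ upper bound uses a positive range, and we do not know whether it holds for all of $\mathcal P_s$. Finally, both algorithms maintain exponentially many experts, and we do not know whether these rates can be attained in polynomial time.

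## Appendix A: Covering Numbers and the Regret of Exp4

**Lemma 8.** *The $L$-Lipschitz functions $[0,1]^{d_x}\to[0,1]$ in $\mathcal S_s$ have a $2\epsilon$-cover in the supremum norm whose size $\mathcal N$ satisfies*
$$\log\mathcal N\le C_{s,L}\,q^{2s}\log(d_xq).$$
*For $\mathcal P_s$, there is such a cover with $\log\mathcal N\le(1+d_xm)^{2s}\log(q+1)$.*

*Proof.* Let $F$ be the restriction of $f$ to the grid, rounded to multiples of $\epsilon$. If two functions give the same $F$ on $\mathcal G_{2s}$, they differ by at most $2\epsilon$ at all points with at most $2s$ nonzero coordinates. By Lemma 1, they differ by at most $2\epsilon$ everywhere. So it suffices to count the restrictions of $F$ to $\mathcal G_{2s}$. This already proves the claim for $\mathcal P_s$.

Now let $f\in\mathcal S_s$ and $\ell=s^2$, and fix a grid point $x$. Call a grid point $x'$ a *minimal change* if it is the only vertex of the box spanned by $x$ and $x'$ at which $F$ differs from $F(x)$. By Lemma 2, a minimal change alters at most $\ell$ coordinates.

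Take a maximal family of minimal changes that alter disjoint sets of coordinates, and let $b$ be its size. Consider the Boolean function on $\{0,1\}^b$ that records whether applying the selected changes alters $F$. It has sensitivity $b$ at the origin. It arises by identifying variables in a Boolean function of degree at most $\ell$, again by Lemma 2. The Nisan–Szegedy theorem gives $b\le2\ell^2$.

Let $C(x)$ be the set of coordinates altered by this family, so that $|C(x)|\le2\ell^3$. Every grid point agreeing with $x$ on $C(x)$ has value $F(x)$. Otherwise the box it spans with $x$ would contain a further minimal change, disjoint from the family.

Build a tree of depth at most $2s$ rooted at the origin. Label each node $x$ with $(C(x),F(x))$. Its children are obtained by setting one zero coordinate in $C(x)$ to a nonzero grid value.

This tree determines $F(x')$ for every $x'\in\mathcal G_{2s}$. Start at the root. While $x'$ disagrees with the current node $x$ on $C(x)$, copy one disagreeing coordinate from $x'$. Each step copies a new nonzero coordinate, so the process stops within $2s$ steps, at a node with $F(x)=F(x')$.

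The tree has at most $(1+2\ell^3m)^{2s}$ nodes. Each has at most $(d_x+1)^{2\ell^3}(q+1)$ possible labels, and the labels in breadth-first order determine the tree. The bound follows. ∎

We now prove (8). Form one policy for each assignment of a cover element to every arm in $\mathcal Y$, and let it play the arm with the largest assigned value. There are $\mathcal N^K$ policies, where $K=|\mathcal Y|$. One of them loses at most $4\epsilon$ per round against the best arm in $\mathcal Y$, which in turn is within $\epsilon/2$ of optimal by Lemma 1.

For rewards in $[0,1]$ that may depend on the past, Exp4 with $n$ policies has expected total reward within $\sqrt{2TK\log n}$ of that of every fixed policy [19], [20, Thm. 4.2]. To apply this, imagine that in each round a reward is drawn for every arm from its conditional law.

Truncate the rewards to $[-B,1+B]$, with $B=\sqrt{2\log T}$, and rescale them to $[0,1]$. Truncation changes each conditional mean by at most $\int_B^\infty2e^{-v^2/2}\,dv\le2/T$. The expected regret is therefore at most
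$$5\epsilon T+4+(1+2B)K\sqrt{2T\log\mathcal N}.$$
Lemma 8 gives (8).

## Appendix B: The Aggregation Inequality

We prove (4). Put $\eta=1/51$. Let $y_t=\nu_t\pm\kappa(t)$ be the observation, and let $e_{E,t}$ be the prediction of expert $E$. Summing over the rounds used, define
$$\mathcal M_t=\sum_E\pi(E)\exp\Big(\eta\sum_{\tau\le t}\big[(b_\tau-y_\tau)^2-(e_{E,\tau}-y_\tau)^2\big]\Big).$$

Fix a round that is used, and write $\xi_E=e_{E,t}-b_t$. By the sub-Gaussian assumption, the conditional expectation of the new factor for expert $E$ is at most $e^{v_E}$, where
$$v_E=-\eta(1-2\eta)\xi_E^2-2\eta\xi_E(b_t-\nu_t).$$
Since $|\xi_E|\le1$ and $|b_t-\nu_t|\le3$, we have $|v_E|\le7\eta|\xi_E|\le1$. Hence $e^{v_E}\le1+v_E+v_E^2$.

The current weights $w_E$ satisfy $\sum_Ew_E\xi_E=0$. Therefore
$$\sum_Ew_Ee^{v_E}\le1+\eta(-1+51\eta)\sum_Ew_E\xi_E^2=1.$$
So $\mathcal M_t$ is a supermartingale with $\mathcal M_0=1$, and Jensen's inequality gives $\mathbb E\log\mathcal M_T\le0$.

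On every sample path,
$$\log\mathcal M_T\ge\log\pi(E^*)+\eta\sum_t\big[(b_t-y_t)^2-(e_t-y_t)^2\big].$$
Both $b_t$ and $e_t$ are determined before $\kappa(t)$, so the terms linear in the noise have mean zero. Taking expectations proves (4). ∎
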